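# ON SET-SEMIDEFINITE REFORMULATIONS OF QUADRATICALLY CONSTRAINED PROGRAMS WITH A SINGLE $p$-NORM CONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eichfelder and Povh rewrote quadratic programs with linear and binary constraints over a closed convex cone $K$ as linear programs over the dual of a set-semidefinite cone, assuming that the other constraints confine the binary variables to $[0,1]$. We show that any number of arbitrary quadratic constraints can be added, and the assumption dropped, if $K$ is multiplied by one $p$-norm cone. Here $p\in(1,\infty)\setminus\{2\}$ is any fixed rational number. The new cone has polynomial dimension. For $p\notin[2,3]$ linear dimension suffices if an orthant is also allowed. The set of exponents is optimal: for every other $p\in[1,\infty]$, quadratic optimization over a product of five balls has no exact objective-independent lifting over the product of a polyhedral cone and one $p$-norm cone.

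*Mathematics Subject Classification.* 90C20; 90C22; 90C26.

*Key words and phrases.* set-semidefinite optimization; copositive programming; Bishop-Phelps cone; quadratic constraints.

## 1. Introduction

Burer [6] showed that mixed-binary quadratic programs over the nonnegative orthant are linear programs over the completely positive cone. Eichfelder and Povh [12, Theorem 2.6], and independently Burer [7], replaced the orthant by any closed convex cone $K\subseteq\mathbb R^n$. These theorems assume that the linear and conic constraints confine each binary variable to $[0,1]$, and they do not cover general quadratic constraints. We consider the problem

$$
\text{(QP)}\qquad
\begin{array}{c}
OPT_P:=\inf\ x^\top Qx+2c^\top x\\
\text{such that}\\
Ax=b,\qquad x_j\in\{0,1\}\ \text{ for all } j\in B,\\
g_i(x)\le 0\ \text{ for } i=1,\dots,m,\qquad x\in K,
\end{array}
$$

where the $g_i$ are arbitrary polynomials of degree at most two. The case $m=0$ is the problem of [12]. Our tool is the $p$-norm cone

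$$K_p^N:=\{(y,t)\in\mathbb R^{N-1}\times\mathbb R:\ \|y\|_p\le t\},$$

which is a Bishop-Phelps cone for the $p$-norm [14]. The paper has two results.

(i) For every rational $p\in(1,\infty)\setminus\{2\}$, problem (QP) is equivalent to a linear program with three equations over the dual of the set-semidefinite cone of $K\times K_p^N$. For fixed $p$, the dimension $N$ is polynomial in $n+m$. Nothing is assumed about the constraints. For $p\notin[2,3]$ we also obtain matrices of order linear in the size of (QP), using an additional orthant (Theorem 2.3).

(ii) No other exponent works. If $p\in\{1,2,\infty\}$ or $p$ is irrational, a fixed problem in $15$ variables has no exact reformulation, in the sense of Definition 1.1, over the product of a polyhedral cone and one $p$-norm cone, whatever their dimensions (Theorem 3.1).

The closest earlier result is due to Burer and Dong [8]. They represent quadratically constrained programs with nonempty bounded feasible sets by using either a product of second-order cones or a positive semidefinite cone as the underlying cone. Bai, Mitchell and Pang [3] treat unbounded problems by first passing to a conic problem with one nonconvex constraint. Peña, Vera and Zuluaga [19] replace matrices by tensors. In (i) we keep matrices, and all quadratic constraints are carried by one cone with a smooth and strictly convex base. That cone depends only on $p$ and $n+m$.

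Several ideas are borrowed. Lemma 1.2 is a form of the facial argument in [1, 6, 15]. For $p=3$ our construction resembles Nesterov's reduction of quartic to cubic optimization over the sphere [17]. The proof of (ii) follows Scheiderer's obstruction to semidefinite lifts [20] in the analytic form given by Fawzi [13]. It also uses facial reduction [5] and Ax's transcendence theorem [2]. Bodirsky, Kummer and Thom [4] showed that the copositive cones of order at least five have no semidefinite lift. Hence (ii) does not follow directly from results on semidefinite lifts.

Let $\mathcal S^N$ be the space of symmetric $N\times N$ matrices with the trace inner product. We write $M(w,v)=w^\top Mv$ and $M[w]=M(w,w)$. For a closed convex cone $\mathcal K\subseteq\mathbb R^N$, the set-semidefinite cone and its dual are (see [21])

$$C_{\mathcal K}=\{M\in\mathcal S^N: M[w]\ge0\ \text{ for all } w\in\mathcal K\},\qquad C^*_{\mathcal K}=\Big\{\sum_i w^i(w^i)^\top: w^i\in\mathcal K\Big\}.$$

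Let $\mathrm{Feas}(P)$ be the feasible set of (QP), and put

$$\mathrm{Feas}^+(P):=\operatorname{conv}\left\{\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^{\!\top}:x\in \mathrm{Feas}(P)\right\},\qquad \widetilde Q:=\begin{pmatrix}0&c^\top\\c&Q\end{pmatrix}.$$

The first row and column of these matrices have index $0$.

**Definition 1.1.** An *exact reformulation* of (QP) over $\mathcal K$ consists of an affine subspace $\mathcal L\subseteq\mathcal S^N$ and a linear map $\pi:\mathcal S^N\to\mathcal S^{n+1}$ such that

$$\mathrm{Feas}^+(P)\subseteq\pi(C^*_{\mathcal K}\cap\mathcal L)\subseteq\operatorname{cl}\mathrm{Feas}^+(P).$$

For such a reformulation and every objective $(Q,c)$, the value $OPT_P$ equals

$$OPT_C:=\inf\{\langle\widetilde Q,\pi(Y)\rangle: Y\in C^*_{\mathcal K}\cap\mathcal L\}.$$

The reformulation in [12] is of this kind, with $\mathcal K=\mathbb R_+\times K$. Ours will come from the following lemma.

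**Lemma 1.2.** *Let $E\subseteq\mathbb R^N$ be a subspace and let $R\in\mathcal S^N$ satisfy $R[w]\ge0$ on $\mathcal K\cap E$. Let $T:\mathbb R^N\to\mathbb R^{n+1}$ be a linear map which sends $\{w\in\mathcal K\cap E:R[w]=0\}$ onto*

$$\widehat F:=\{0\}\cup\{\alpha(1,x):\alpha>0,\ x\in\mathrm{Feas}(P)\}.$$

*Let $M_E$ be the orthogonal projector onto $E^\perp$, put $\pi(Y)=TYT^\top$, and define $\mathcal L$ by*

$$\langle M_E,Y\rangle=0,\qquad\langle R,Y\rangle=0,\qquad\pi(Y)_{00}=1.$$

*Then $\pi(C^*_{\mathcal K}\cap\mathcal L)=\mathrm{Feas}^+(P)$.*

*Proof.* Let $Y=\sum_iw^i(w^i)^\top\in\mathcal L$ with $w^i\in\mathcal K$. The first equation gives $w^i\in E$, and then the second gives $R[w^i]=0$. So each nonzero $Tw^i$ equals $\alpha_i(1,x^i)$ with $x^i$ feasible. The third equation says $\sum_i\alpha_i^2=1$, whence $\pi(Y)\in\mathrm{Feas}^+(P)$.

Conversely, for feasible $x$ choose $w\in\mathcal K\cap E$ with $R[w]=0$ and $Tw=(1,x)$. Then $ww^\top\in C^*_{\mathcal K}\cap\mathcal L$, and convexity completes the proof. ∎

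## 2. Set-semidefinite reformulation for rational exponents

Throughout this section $p=1+r/s$ with positive integers $r\ne s$, and $d:=2s$. We construct an affine section of a $p$-norm ball and a quadratic function whose maximizers on that section form a sphere. The sphere is embedded so that $vv^\top$ is a linear function of the point representing $v$. Quadratic constraints on $v$ then become linear.

The construction uses the fact that, for a positive polynomial $f$, both $f^s$ and its $(p-1)$-th power $f^r$ are polynomials. This gives the first-order optimality conditions. The next lemma provides the second-order conditions.

### 2.1. A family of quadratic polynomials

Let $\mathcal P$ be the set of real polynomials $f(t)$ of degree at most two with $f(0)=1$. For $f\in\mathcal P$ write

$$f^s=\sum_ka_k(f)t^k,\qquad f^r=\sum_k\bar a_k(f)t^k,\qquad \Delta_k:=a_k\big((p-1)a_k-\bar a_k\big).$$

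Expanding $f^r=(f^s)^{p-1}$ at $t=0$ gives

$$\bar a_1=(p-1)a_1,\qquad\Delta_1=0,\qquad\Delta_2=-\tbinom{p-1}{2}a_1^2a_2.\tag{1}$$

**Lemma 2.1.** *There are $f_2,\dots,f_d\in\mathcal P$ and $\lambda_2,\dots,\lambda_d>0$ such that*

$$\gamma_k:=\sum_l\lambda_l\Delta_k(f_l)>0\qquad(k=2,\dots,d).$$

*If $p\notin[2,3]$, they can be chosen so that also*

$$\kappa:=\tfrac18(p-1)(p-2)(p-3)\sum_l\lambda_la_1(f_l)^4-\gamma_2>0.$$

*Proof.* We first find, for each $k\in\{2,\dots,d\}$, some $\hat f_k\in\mathcal P$ with $\Delta_k(\hat f_k)>0$. Take $f=1+\beta t-t^2$, and let $P^j_k(\beta)$ be the coefficient of $t^k$ in $f^j$. From $f\cdot(f^j)'=jf'f^j$ we get

$$(k+1)P^j_{k+1}=(j-k)\beta P^j_k-(2j-k+1)P^j_{k-1}.$$

For $k<j$ this is a three-term recurrence of orthogonal polynomials. Hence, for $k\le j$, the polynomial $P^j_k$ has degree $k$ and only simple real zeros. The identity $t^2f(-1/t)=-f(t)$ gives $P^j_{2j-k}=\pm P^j_k$. So for all $0\le k\le 2j$ the polynomial $P_k^j$ is nonzero, has degree $\min\{k,2j-k\}$, and has only simple real zeros. Moreover,

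$$P_k^j=\binom jk\Big(\beta^k-\frac{k(k-1)}{j-k+1}\beta^{k-2}+\cdots\Big)\qquad(2\le k\le j).\tag{2}$$

We have $\Delta_k(f)=P_k^s\big((p-1)P_k^s-P_k^r\big)$. If $k>2r$, then $P^r_k=0$, and $\Delta_k(f)>0$ for some $\beta$. If $k\le2r$, then $P^r_k$ and $P^s_k$ are not proportional. This follows from (2) when $k\le\min\{r,s\}$, and from their degrees otherwise. So one of them has a real zero which the other does not have. At a zero of $P_k^r$ alone, $\Delta_k(f)$ is positive. At a zero of $P_k^s$ alone, it changes sign. Thus $\hat f_k$ exists.

If $p\notin[2,3]$, we choose $\hat f_2$ more carefully. The pair $(a_1,a_2)$ takes every value in $\mathbb R^2$ on $\mathcal P$. By (1) we can therefore arrange

$$a_1(\hat f_2)=1,\qquad 0<\Delta_2(\hat f_2)<\tfrac18(p-1)(p-2)(p-3).$$

Finally put $f_l(t)=\hat f_l(\tau^lt)$ and $\lambda_l=\tau^{-l^2}$. Then

$$\gamma_k=\tau^{k^2}\sum_l\tau^{-(k-l)^2}\Delta_k(\hat f_l),$$

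and for large $\tau$ the term $l=k$ dominates. Since $a_1^4$ scales like $\Delta_2$, the term $l=2$ dominates in $\kappa$. ∎

We fix such a family. By (1) and the positivity of the $\gamma_k$,

$$\sum_l\lambda_la_k(f_l)^2>0\qquad(k=1,\dots,d).\tag{3}$$

### 2.2. A sphere of maximizers

Fix $\nu\ge1$, and let $\omega$ be a standard Gaussian vector in $\mathbb R^\nu$. We give the polynomials in $\omega$ the inner product $\langle\eta,\zeta\rangle=\mathbb E[\eta\zeta]$. Let $\mathcal H_k$ be the space of polynomials of degree at most $k$ that are orthogonal to all polynomials of smaller degree. We write the elements of $\mathcal H:=\mathcal H_1\oplus\dots\oplus\mathcal H_d$ as $\eta=(\eta_1,\eta')$, with $\eta'=(\eta_2,\dots,\eta_d)$.

Let $H_0=1$, $H_1=t$, $H_2=t^2-1,\dots$ be the monic Hermite polynomials. For a unit vector $v$, the polynomial $H_k(v^\top\omega)$ lies in $\mathcal H_k$ and has squared norm $k!$. For a parameter $\rho>0$ define

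$$\eta(v):=\big(\rho^kH_k(v^\top\omega)\big)_{k=1}^d,\qquad Z:=\{\eta(v):\|v\|_2=1\}.$$

The linear map $\Gamma:\mathcal H\to\mathcal S^\nu$, $\Gamma(\eta):=\nabla_\omega^2\eta_2/(2\rho^2)$, satisfies

$$\Gamma(\eta(v))=vv^\top.\tag{4}$$

Put $D:=2\max\{2s,r+s\}$. Choose a cubature formula $\widehat{\mathbb E}\zeta=\sum_{j=1}^J\mu_j\zeta(\omega^j)$ with weights $\mu_j>0$ which agrees with $\mathbb E$ on polynomials of degree at most $D$. Applying Carathéodory's theorem to a product Gauss-Hermite formula gives one with $J\le\binom{\nu+D}{D}$.

Expand

$$f_l(\rho t)^s=\sum_k\rho^ka_{lk}H_k(t),\qquad f_l(\rho t)^r=\sum_k\rho^k\bar a_{lk}H_k(t).$$

The coefficients $a_{lk}$ and $\bar a_{lk}$ are polynomials in $\rho$, with values $a_k(f_l)$ and $\bar a_k(f_l)$ at $\rho=0$. Set

$$X_l(\eta):=a_{l0}+\sum_{k=1}^da_{lk}\eta_k,\qquad\alpha_k:=\sum_l\lambda_la_{lk}\bar a_{lk},$$

$$h(\eta):=\frac1p\sum_l\lambda_l\,\widehat{\mathbb E}\,|X_l(\eta)|^p,\qquad q(\eta):=\frac12\sum_{k=1}^d\alpha_k\|\eta_k\|^2.$$

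The function $h$ is convex in $\eta$. It is analytic in $(\rho,\eta)$ near $(0,0)$, because there every $X_l(\eta)$ is close to $1$ at all nodes.

**Lemma 2.2.** *For all sufficiently small $\rho>0$ the following holds.*

(i) *The functions $h$ and $q$ have constant positive values $h_0$ and $q_0$ on $Z$. The origin and all points of $Z$ are critical points of $h-q$.*

(ii) *On the set $\{h\le h_0\}$ we have $q\le q_0$, with equality exactly on $Z$.*

(iii) *If $p\notin[2,3]$, there is a polytope $\Theta\supseteq Z$ on which $h-q\ge h_0-q_0$, with equality exactly on $Z$.*

*Proof.* All implied constants are independent of $\rho$ and $v$.

(i) For small $\rho$, each $f_l(\rho v^\top\omega)$ is positive at all nodes, and $X_l(\eta(v))=f_l(\rho v^\top\omega)^s$. Exactness of the cubature gives

$$h(\eta(v))=\frac1p\sum_l\lambda_l\,\mathbb E\big[f_l(\rho v^\top\omega)^{r+s}\big],$$

which is positive and independent of $v$. Also $q(\eta(v))=\frac12\sum_k\alpha_k\rho^{2k}k!$. This is positive for small $\rho$, since $\alpha_1$ has a positive limit as $\rho\to0$ by (1) and (3).

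The derivative of $h$ at $\eta(v)$ in a direction $\delta\in\mathcal H$ is

$$\sum_l\lambda_l\,\mathbb E\Big[f_l(\rho v^\top\omega)^r\sum_{k=1}^da_{lk}\delta_k\Big]=\sum_{k=1}^d\alpha_k\langle\eta_k(v),\delta_k\rangle,$$

which is the derivative of $q$. At the origin both derivatives vanish, because $X_l(0)$ is constant and $\mathbb E\delta_k=0$.

(ii) At $(\rho,\eta)=(0,0)$ the Hessians with respect to $\eta$ are

$$\nabla^2h[\delta]=(p-1)\sum_{k=1}^d\sum_l\lambda_la_k(f_l)^2\|\delta_k\|^2,\qquad\nabla^2(h-q)[\delta]=\sum_{k=2}^d\gamma_k\|\delta_k\|^2.\tag{5}$$

By (3), on a fixed ball about the origin $h(\eta)-h(0)$ lies between two positive constant multiples of $\|\eta\|^2$. Hence $0<h_0-h(0)=O(\rho^2)$. By convexity, $\|\eta\|=O(\rho)$ on the whole set $\{h\le h_0\}$.

Suppose that $h(\eta)\le h_0$ and $q(\eta)=q_0$. Write $\eta_1=\sigma v^\top\omega$ with $\sigma\ge0$ and $\|v\|_2=1$, and put $\delta=\eta-\eta(v)$. The equation $q(\eta)=q(\eta(v))$ reads

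$$\alpha_1(\sigma^2-\rho^2)=-\sum_{k\ge2}\alpha_k\langle\delta_k,\eta_k+\eta_k(v)\rangle=O(\rho\|\delta'\|).$$

Since $\sigma+\rho\ge\rho$, we obtain $\|\delta_1\|=|\sigma-\rho|=O(\|\delta'\|)$. On the segment from $\eta(v)$ to $\eta$, the Hessian of $h-q$ differs from the one in (5) by $O(\rho)$. Taylor's formula at the critical point $\eta(v)$ yields

$$0\ge(h-q)(\eta)-(h-q)(\eta(v))\ge\Big(\tfrac12\min_{k\ge2}\gamma_k-O(\rho)\Big)\|\delta'\|^2.$$

For small $\rho$ this forces $\delta'=0$, and then $\delta=0$. We have shown that

$$\{h\le h_0\}\cap\{q=q_0\}=Z.$$

In particular, $q$ never takes the value $q_0$ on the convex set $\{h<h_0\}$. That set contains the origin, where $q=0<q_0$, and it is dense in $\{h\le h_0\}$. This proves (ii).

(iii) By (5), $h-q$ is strongly convex in $\eta'$ on a fixed product neighborhood of $(\rho,\eta_1,\eta')=(0,0,0)$. By the implicit function theorem we may choose this neighborhood so that $h-q$ has a unique minimizer in $\eta'$ there, depending analytically on $(\rho,\eta_1)$. Let $\psi(\sigma)$ be the minimal value for $\eta_1=\sigma v^\top\omega$. Here $\sigma$ may have either sign.

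Consider first $\rho=0$. The minimizer is $O(\sigma^2)$ by (5). For $\eta'=O(\sigma^2)$, the binomial series and (1) give

$$(h-q)(\eta)-h(0)=\frac12\sum_{k\ge2}\gamma_k\|\eta_k\|^2-\gamma_2\sigma^2\langle H_2(v^\top\omega),\eta_2\rangle+(\kappa+\gamma_2)\sigma^4+O(|\sigma|^5).$$

Here we used $\mathbb E(v^\top\omega)^3=0$ and $\mathbb E(v^\top\omega)^4=3$. The minimum of the first two terms is $-\gamma_2\sigma^4$. Hence $\psi(\sigma)=\psi(0)+\kappa\sigma^4+O(|\sigma|^5)$.

As $\kappa>0$, there is $\varepsilon>0$ such that $\psi^{(4)}(\sigma)>0$ for all unit $v$, all $|\sigma|<\varepsilon$ and all $0\le\rho<\varepsilon$. For small $\rho>0$, the critical points $0$ and $\eta(\pm v)$ give $\psi'(0)=\psi'(\pm\rho)=0$. The remainder formula for polynomial interpolation now shows that

$$\psi'(\sigma)=\tfrac16\,\sigma(\sigma^2-\rho^2)\,\psi^{(4)}(\tilde\sigma)\quad\text{for some }|\tilde\sigma|<\varepsilon.$$

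So $\rho$ is the only minimizer of $\psi$ on $[0,\varepsilon)$. Take for $\Theta$ a fixed, sufficiently small polytope with the origin in its interior. It contains $Z$ for small $\rho$. ∎

### 2.3. The reformulation

Let $n_2$ be the number of monomials $x_ix_j$ with $i<j$ that occur in at least one of $g_1,\dots,g_m$.

**Theorem 2.3.** *Let $K\subseteq\mathbb R^n$ be a nonempty closed convex cone, and let $p\in(1,\infty)\setminus\{2\}$ be rational. There are constants $C$ and $D$, depending only on $p$, such that the following holds for every problem* (QP).

(a) *There is an exact reformulation over $\mathcal K=K\times K_p^N$ with $N\le C(n+m)^D$.*

(b) *If $p\notin[2,3]$, there is an exact reformulation over $\mathcal K=K\times\mathbb R_+^{N'}\times K_p^N$ with $N+N'\le C(n+m+n_2)$.*

*In both cases $\mathcal L$ is given by three linear equations and $\pi(C^*_{\mathcal K}\cap\mathcal L)=\mathrm{Feas}^+(P)$. In particular, $OPT_P=OPT_C$ for every objective, and one infimum is attained if and only if the other is.*

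*Proof.* Replace $g_i(x)\le0$ by $g_i(x)+z_i^2=0$. All constraints except $x\in K$ are now equations of degree at most two in $(x,z)$. Homogenize each of them to degree two. This gives quadratic forms $G_1,G_2,\dots$ in $v=(v_0,v',v'')\in\mathbb R\times\mathbb R^n\times\mathbb R^m$, and

$$\widehat F=\{(v_0^2,v_0v'):\ G_k[v]=0\text{ for all }k,\ v_0v'\in K\}.\tag{6}$$

Indeed, $v_0=0$ yields the origin, and $v_0\neq0$ yields $v_0^2(1,x)$ with $x=v'/v_0$ feasible. Conversely, all such points occur. It remains to verify the hypotheses of Lemma 1.2.

(a) Use Lemma 2.2 with $\nu=1+n+m$, and put $N=(d-1)J+1$. Define a linear map $\Lambda:\mathbb R\times\mathcal H\to\mathbb R^{N-1}$ by

$$\Lambda(t,\eta)_{lj}:=\Big(\frac{\lambda_l\mu_j}{p\,h_0}\Big)^{1/p}\Big(t\,a_{l0}+\sum_{k=1}^da_{lk}\,\eta_k(\omega^j)\Big).$$

If $\Lambda(0,\eta)=0$, exactness of the cubature gives $\sum_ka_{lk}^2\|\eta_k\|^2=0$ for all $l$. For small $\rho$ this implies $\eta=0$, by (3). So the map $(t,\eta)\mapsto(\Lambda(t,\eta),t)$ is injective. Its value lies in $K_p^N$ if and only if either $(t,\eta)=0$, or $t>0$ and $h(\eta/t)\le h_0$.

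Let $E$ consist of all vectors $w=(\xi,\Lambda(t,\eta),t)$ with

$$\langle G_k,\Gamma(\eta)\rangle=0\ \text{ for all }k,\qquad\xi_j=\Gamma(\eta)_{0j}\ \text{ for }j=1,\dots,n.$$

On $E$ define

$$R[w]:=q_0t^2-q(\eta),\qquad Tw:=(\Gamma(\eta)_{00},\xi),$$

and extend $R$ and $T$ to a quadratic form and a linear map on the whole space. By Lemma 2.2(ii), $R$ is nonnegative on $\mathcal K\cap E$. It vanishes there exactly when $\eta=t\,\eta(u)$ with $t\ge0$ and $\|u\|_2=1$. By (4), this gives $\Gamma(\eta)=vv^\top$ with $v=\sqrt t\,u$, and every $v\in\mathbb R^\nu$ has this form. By (6), $T$ maps the zero set onto $\widehat F$.

(b) Use Lemma 2.2, and the corresponding map $\Lambda$, with $\nu=3$. All these data depend only on $p$. Let $\mathcal J$ be the set of pairs $(i,j)$ with $0\le i<j\le n+m$ such that $i=0$ or $v_iv_j$ occurs in some $G_k$. Then $|\mathcal J|\le n+m+n_2$.

Introduce variables $t\in\mathbb R$, $\xi\in\mathbb R^n$, $u\in\mathbb R^{1+n+m}$, and $\eta^{ij}\in\mathcal H$ for $(i,j)\in\mathcal J$. Introduce also a symmetric matrix $V$ whose off-diagonal entries are supported on $\mathcal J$ and its transpose. Impose the following linear equations:

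- the coefficients of $\omega_1$ and $\omega_2$ in $\eta_1^{ij}$ are $\rho u_i$ and $\rho u_j$;
- the upper left $2\times2$ block of $\Gamma(\eta^{ij})$ is $\begin{pmatrix}V_{ii}&V_{ij}\\V_{ij}&V_{jj}\end{pmatrix}$;
- $\langle G_k,V\rangle=0$ for all $k$, and $\xi_j=V_{0j}$ for $j=1,\dots,n$.

To each solution we assign the vector $w$ consisting of $\xi$, the slacks of the linear inequalities describing $\eta^{ij}\in t\Theta$, and

$$\Big(\big(|\mathcal J|^{-1/p}\Lambda(t,\eta^{ij})\big)_{(i,j)\in\mathcal J},\ t\Big).$$

This assignment is linear and injective. Let $E$ be its range, and put

$$R[w]:=\sum_{(i,j)\in\mathcal J}\big(q_0t^2-q(\eta^{ij})\big),\qquad Tw:=(V_{00},\xi).$$

Let $w\in\mathcal K\cap E$. If $t=0$, then $w=0$. Otherwise we may scale so that $t=1$. Lemma 2.2(iii) and the $p$-norm constraint give

$$R[w]\ \ge\sum_{(i,j)\in\mathcal J}\big(h_0-h(\eta^{ij})\big)\ \ge\ 0,$$

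and $R[w]=0$ holds exactly when every $\eta^{ij}$ lies in $Z$. In that case $V$ agrees with $uu^\top$ on the diagonal and on $\mathcal J$, so $Tw\in\widehat F$ by (6).

Conversely, let $u$ satisfy the conditions in (6) and $\|u\|_2\le1$. Complete each $(u_i,u_j)$ to a unit vector of $\mathbb R^3$, and let $\eta^{ij}$ be the corresponding point of $Z$. With $t=1$ this gives a zero $w\in\mathcal K\cap E$ of $R$ with $Tw=(u_0^2,u_0u')$. Positive scaling yields all of $\widehat F$. Finally, $N+N'=O(|\mathcal J|)$. ∎

**Remark 2.4.** Every semialgebraic set is a projection of the solution set of a system of quadratic equations. So Theorem 2.3 extends, with auxiliary variables, to polynomial objectives and arbitrary semialgebraic constraints. For $K=\mathbb R^n$ the component $\xi$ can be omitted. Consequently, for each rational $p\in(1,\infty)\setminus\{2\}$, every convex semialgebraic set is a linear image of an affine section of some $C^*_{K_p^N}$.

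## 3. Bishop-Phelps cones with the remaining exponents

The Bishop-Phelps cones for the $p$-norm are the cones $\mathrm K^p_\phi=\{y:\|y\|_p\le\phi^\top y\}$. Each of them is isomorphic to a hyperplane section of a cone $K_p^N$. As in Lemma 1.2, such a section is imposed by one linear equation on $Y$. The following theorem therefore holds for all cones $\mathrm K^p_\phi$ as well.

**Theorem 3.1.** *Let $p\in\{1,2,\infty\}$, or let $p>1$ be irrational. The problem* (QP) *with feasible set*

$$\{x=(x^1,\dots,x^5)\in(\mathbb R^3)^5:\ \|x^i\|_2^2\le1,\ i=1,\dots,5\}$$

*has no exact reformulation over $\Pi\times K_p^N$, for any polyhedral cone $\Pi$ and any $N$.*

The objectives used in the proof come from the Horn form

$$\mathrm{Ho}(y)=\Big(\sum_{i=1}^5y_i\Big)^2-4\sum_{i=1}^5y_iy_{i+1}\qquad(\text{indices modulo }5).$$

It is nonnegative on $\mathbb R^5_+$, and $\mathrm{Ho}(t_1^2,\dots,t_5^2)$ is not a sum of squares of polynomials; see [18, Chapter 5]. Let $\Omega$ be the product of the five unit spheres. For $a\in\Omega$ put

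$$P_a(x):=\mathrm{Ho}\big(1-(a^1)^\top x^1,\dots,1-(a^5)^\top x^5\big),\qquad Z_a:=\{x\in\Omega:P_a(x)=0\}.$$

The quadratic polynomial $P_a$ is nonnegative on the feasible set and vanishes at $a$.

**Lemma 3.2.** (i) *The velocities at $a$ of analytic curves in $Z_a$ span the tangent space of $\Omega$.*

(ii) *On no neighborhood of $a$ in $\Omega$ is $P_a$ a finite sum of squares of analytic functions.*

*Proof.* Choose unit vectors $\xi^i\perp a^i$ and substitute $x^i=a^i\cos t_i+\xi^i\sin t_i$. The curve on which $t_i=t_{i+1}$ and the other three parameters vanish lies in $Z_a$. Varying $i$, $\xi^i$ and $\xi^{i+1}$ proves (i).

The same substitution gives $P_a=\frac14\mathrm{Ho}(t_1^2,\dots,t_5^2)+O(\|t\|^6)$. The lowest homogeneous term of a sum of analytic squares is a sum of squares of forms. This proves (ii). ∎

### 3.1. Irrational exponents

We show that, for irrational $p$, there is no curve of minimizers with nonzero multiplier like those in Lemma 2.2. We use the following theorem.

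**Ax's theorem** [2, Theorem 3]. *Let $F$ be a field of characteristic zero, let $\mathcal D$ be a set of derivations of $F$, and let $F_0$ be their common kernel. Let $z_1,\dots,z_k\in F$ be $\mathbb Q$-linearly independent modulo $F_0$. Let $y_1,\dots,y_k\in F\setminus\{0\}$ satisfy $\partial y_j=y_j\partial z_j$ for all $\partial\in\mathcal D$. Then*

$$\operatorname{trdeg}_{F_0}F_0(z,y)\ge k+\operatorname{rank}(\partial z_j)_{\partial\in\mathcal D,\,j\le k}.$$

Let $\mathcal A$ be the ring of real analytic functions of $\theta$ on an open interval, and let $\mathcal M$ be its field of fractions. Let $\Psi$ be the real vector space of $\mathbb Q$-linear maps $\mathcal A\to\mathbb R$ that vanish on constants. The next lemma is a version of a known step in Ax's argument; compare [16, Fact 6.4].

**Lemma 3.3.** *Let $\varphi\in\Psi$, and let $\mathcal V\subseteq\mathcal A$ be a finite-dimensional $\mathbb Q$-subspace. There is an $\mathbb R$-linear derivation $\partial$ of $\mathcal M$ with*

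$$e^{-z}\partial(e^z)=\partial z+\varphi(z)\qquad\text{for all }z\in\mathcal V.$$

*Proof.* Both sides are $\mathbb Q$-linear in $z$ and vanish on constants. So it suffices to treat a basis $z_1,\dots,z_k$ of $\mathcal V$ modulo constants. Let $F=\mathbb R(z_1,\dots,z_k,e^{z_1},\dots,e^{z_k})$. The $\mathbb R$-linear derivations of $F$ form an $F$-space of dimension $\operatorname{trdeg}_{\mathbb R}F$. On this space consider the linear map

$$\Phi(\partial)=\big(e^{-z_j}\partial(e^{z_j})-\partial z_j\big)_{j}\in F^k,$$

and let $\mathcal D$ be its kernel.

The derivation $d/d\theta:F\to\mathcal M$ satisfies the linear equations defining $\mathcal D$. It is thus an $\mathcal M$-linear combination of elements of $\mathcal D$, so the common kernel of $\mathcal D$ is $\mathbb R$. An element of $\mathcal D$ is determined by its values on the $z_j$. Ax's theorem therefore gives $\operatorname{trdeg}_{\mathbb R}F\ge k+\dim\mathcal D$, which means that $\Phi$ is surjective. Choose a preimage of $(\varphi(z_j))_j$ and extend it to $\mathcal M$, as is possible in characteristic zero. ∎

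**Lemma 3.4.** *Let $p>1$ be irrational and let $M$ be a symmetric matrix. Let $w(\theta)$ be an analytic curve in an affine space with direction space $E_0$. Assume that its first $k$ coordinates $u_1,\dots,u_k$ are positive and that*

$$\sum_{i=1}^ku_i^p=1,\qquad M[w]=0,\qquad M(w,v)=\lambda\sum_{i=1}^ku_i^{p-1}v_i\ \text{ for all }v\in E_0,$$

*where $\lambda\in\mathcal A\setminus\{0\}$. Then $u_1,\dots,u_k$ are constant.*

*Proof.* Put $\ell_i=\log u_i$ and $y_i=u_i^p$. Let $\mathcal V$ be the $\mathbb Q$-span of all $\ell_i$ and $p\ell_i$. For $\varphi\in\Psi$ take $\partial$ from Lemma 3.3. The vector $\partial w$ is an $\mathcal M$-linear combination of vectors of $E_0$. Applying $\partial$ to $M[w]=0$ and to $\sum_iy_i=1$ therefore gives

$$\sum_iy_i\big(\partial\ell_i+\varphi(\ell_i)\big)=0,\qquad\sum_iy_i\big(p\,\partial\ell_i+\varphi(p\ell_i)\big)=0.$$

Hence $y(\theta)$ is orthogonal to the real subspace

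$$\mathcal G:=\big\{\big(\varphi(p\ell_i)-p\,\varphi(\ell_i)\big)_{i=1}^k:\ \varphi\in\Psi\big\}.$$

Suppose that $u$ is not constant. After renumbering, let $\ell_1,\dots,\ell_j$ with $j\geq 1$ be a maximal subfamily that is $\mathbb R$-linearly independent modulo constants. Then $\ell=\ell^0+W(\ell_1,\dots,\ell_j)^\top$ for a constant vector $\ell^0$ and a real $k\times j$ matrix $W$.

Since $p$ is irrational, the $2j$ functions $\ell_1,\dots,\ell_j,p\ell_1,\dots,p\ell_j$ are $\mathbb Q$-linearly independent modulo constants. The values of $\varphi$ on them can be prescribed freely, so $\dim\mathcal G\ge j$. Let the columns of a real matrix $G$ form a basis of $\mathcal G$. Then $G^\top y=0$.

Let $\gamma\in\mathcal G$ arise from $\varphi$, and put $\tilde\varphi(z)=\varphi(z)-p\,\varphi(z/p)$. Then $\tilde\varphi\in\Psi$ and $\tilde\varphi(p\ell_i)=\gamma_i$. The derivation $\tilde\partial$ belonging to $\tilde\varphi$ satisfies $\tilde\partial y_i=y_i(p\,\tilde\partial\ell_i+\gamma_i)$. Applying it to $G^\top y=0$ gives

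$$G^\top\operatorname{Diag}(y)\,\gamma=-p\,G^\top\operatorname{Diag}(y)\,W\,(\tilde\partial\ell_1,\dots,\tilde\partial\ell_j)^\top.$$

So, over $\mathcal M$, the column space of $G^\top\operatorname{Diag}(y)W$ contains that of $G^\top\operatorname{Diag}(y)G$. The latter matrix is positive definite for each $\theta$ and has order at least $j$. Thus the $j$ columns of $G^\top\operatorname{Diag}(y)W$ are independent over $\mathcal M$. But ordinary differentiation of $G^\top y=0$ gives

$$G^\top\operatorname{Diag}(y)\,W\,(\ell_1',\dots,\ell_j')^\top=0.$$

Hence $\ell_1$ is constant, a contradiction. ∎

### 3.2. Local sums of squares

We now treat irrational exponents together with the Manhattan, Euclidean and maximum norms.

**Lemma 3.5.** *Let $p$ be as in Theorem 3.1 and $\mathcal K=\Pi\times K_p^N$. Let $f:U\to\mathcal K$ be analytic on a nonempty connected open set $U\subseteq\Omega$, and let $E=\operatorname{span}f(U)$. After shrinking $U$, there is a set $\Sigma$ with $f(U)\subseteq\Sigma\subseteq\mathcal K\cap E$ and the following property.*

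*Let $a\in U$, and let $M$ be nonnegative on $\Sigma$ with $M[f(x)]=0$ for all $x\in Z_a$ near $a$. Then $M$ agrees on $\Sigma$ with a quadratic form that is positive semidefinite on $E$.*

*Proof.* By analyticity, shrinking $U$ does not change $E$. For $p\in\{1,\infty\}$ we regard $K_p^N$ as part of $\Pi$. We may assume that each coordinate of $f$, and each slack of $f$ in the inequalities defining $\Pi$, vanishes either identically or nowhere on $U$. For $1<p<\infty$ we denote the $K_p^N$-component by $(y,t)$. Changing signs of coordinates, we may assume $y\ge0$ on $f(U)$. We may also assume that the analytic function $t^p-\sum_iy_i^p$ vanishes identically or nowhere on $U$.

*The flat cases.* Suppose that $p\in\{1,\infty\}$, or that $(y,t)$ is identically zero, or always interior to $K_p^N$, or confined to one ray. Then each $f(a)$ is an interior point of $\Sigma:=\mathcal K\cap E$ relative to $E$. A quadratic form with a local minimum is positive semidefinite, and the assertion follows.

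In the remaining case $t>0$, and $u=y/t$ is a nonconstant map into the unit sphere of the $p$-norm. Shrink $U$ so that the differential of $u$ vanishes nowhere, and omit the coordinates $y_i$ that vanish identically. Near each $f(x)$, the set $\mathcal K\cap E$ is then described in $E$ by the analytic inequality

$$F(w):=\sum_iy_i^p-t^p\le0.$$

The equality case of Hölder's inequality gives

$$\nabla F(f(x))^\top f(x')<0\qquad\text{whenever }u(x')\ne u(x).\tag{7}$$

In particular, $\nabla F(f(x))$ is not zero on $E$. Put $\Sigma=\mathcal K\cap E$ for irrational $p$, and $\Sigma=\mathcal K\cap E\cap\{F=0\}$ for $p=2$.

Let $a$ and $M$ be as in the statement. For $x\in Z_a$ near $a$, the point $f(x)$ minimizes $M$ on $\Sigma$. So there is a unique multiplier $\lambda(x)$ with

$$M(f(x),v)=\lambda(x)\nabla F(f(x))^\top v\qquad\text{for all }v\in E.\tag{8}$$

By Lemma 3.2(i), there is an analytic curve $x(\theta)$ in $Z_a$ with $x(0)=a$ and $(u\circ x)'(0)\neq0$.

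*Irrational $p$.* Along this curve the multiplier is analytic, by (7) and (8). If $\lambda(a)\ne0$, Lemma 3.4 applies to the curve $f(x(\theta))/t(x(\theta))$ in $E\cap\{t=1\}$. It shows that $u\circ x$ is constant, which is false. Hence $\lambda(a)=0$.

For $v\in E$ with $\nabla F(f(a))^\top v<0$ and small $\varepsilon>0$ we now get

$$0\le M[f(a)+\varepsilon v]=\varepsilon^2M[v].$$

Thus $M$ is nonnegative on an open half-space of $E$, and hence on $E$.

*The Euclidean norm.* Here $F$ is a quadratic form. Choose $x\in Z_a$ near $a$ with $u(x)\ne u(a)$. Computing $M(f(a),f(x))$ in two ways from (8), and using (7), we get $\lambda(x)=\lambda(a)$. The form $M'=M-2\lambda(a)F$ agrees with $M$ on $\Sigma$, and $f(x)$ lies in the kernel of its restriction to $E$.

By the second-order necessary condition at $f(a)$, the form $M'$ is positive semidefinite on the hyperplane $\{v\in E:\nabla F(f(a))^\top v=0\}$. By (7), this hyperplane and $f(x)$ together span $E$. So $M'$ is positive semidefinite on $E$. ∎

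### 3.3. Proof of Theorem 3.1

Suppose that $(\mathcal L,\pi)$ is an exact reformulation over $\mathcal K=\Pi\times K^N_p$, and put $\mathcal Y=C^*_{\mathcal K}\cap\mathcal L$. For a cone $S\subseteq\mathcal K$, let $C(S)$ be the set of finite sums of matrices $ww^\top$ with $w\in S$.

We begin with facial reduction. Set $S_0=\mathcal K$. Suppose that $\mathcal Y\subseteq C(S_i)$ and that $\mathcal Y$ misses the relative interior of $C(S_i)$. A nontrivial supporting hyperplane at a relative interior point of $\mathcal Y$ gives a matrix $M_{i+1}$. The functional $\langle M_{i+1},\cdot\rangle$ vanishes on $\mathcal Y$, and it is nonnegative and not identically zero on $C(S_i)$. Put

$$S_{i+1}=\{w\in S_i:M_{i+1}[w]=0\}.$$

Then $\mathcal Y\subseteq C(S_{i+1})$, and the dimension has dropped. After finitely many steps we reach a cone $S_k$ such that $\mathcal Y=C(S_k)\cap\mathcal L$ and $\mathcal L$ meets the relative interior of $C(S_k)$.

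By Definition 1.1 and Carathéodory's theorem, there is a number $L$ such that for every $x\in\Omega$ we can choose $f_1(x),\dots,f_L(x)\in S_k$ with

$$Y(x):=\sum_{j=1}^Lf_j(x)f_j(x)^\top\in\mathcal L,\qquad\pi(Y(x))=\begin{pmatrix}1\\x\end{pmatrix}\begin{pmatrix}1\\x\end{pmatrix}^{\!\top}.$$

These conditions are definable, with real parameters, in the real exponential field. That structure is o-minimal [22], so the maps $f_j$ can be chosen definable [9, Chapter 6]. It also has analytic cell decomposition [10, 11], so the $f_j$ are analytic on a nonempty connected open set $U\subseteq\Omega$. Apply Lemma 3.5 to $f_1,\dots,f_L$ in turn. We obtain a smaller set $U$, subspaces $E_j$ and sets $\Sigma_j$.

We claim that $\Sigma_j\subseteq S_i$ for all $i\le k$. This is clear for $i=0$. If it holds for some $i<k$, then $M_{i+1}$ is nonnegative on $\Sigma_j$ and vanishes on $f_j(U)$. By Lemma 3.5 it agrees on $\Sigma_j$ with a positive semidefinite form on $E_j$. That form vanishes on the spanning set $f_j(U)$, so it is zero. Hence $\Sigma_j\subseteq S_{i+1}$, and the claim follows.

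Fix $a\in U$, and let $\widetilde P\in\mathcal S^{16}$ be the matrix with $P_a(x)=\widetilde P[(1,x)]$. The functional $Y\mapsto\langle\widetilde P,\pi(Y)\rangle$ is nonnegative on $\mathcal Y$ and vanishes at $Y(a)$. Since $\mathcal L$ meets the relative interior of $C(S_k)$, conic duality gives a matrix $M$ that is nonnegative on $S_k$ and satisfies $\langle M,Y\rangle=\langle\widetilde P,\pi(Y)\rangle$ on $\mathcal L$. Therefore

$$P_a(x)=\sum_{j=1}^LM[f_j(x)]\qquad(x\in U).$$

Each summand is nonnegative, so each vanishes on $Z_a\cap U$. Also, $M$ is nonnegative on every $\Sigma_j$ by the claim. By Lemma 3.5, each summand is a sum of squares of linear functions of $f_j(x)$. This contradicts Lemma 3.2(ii). ∎

Theorems 2.3 and 3.1 together give the following classification.

**Corollary 3.6.** *For $p\in[1,\infty]$ the following statements are equivalent.*

(i) *Every problem* (QP) *has an exact reformulation over the product of $K$, a polyhedral cone and one Bishop-Phelps cone for the $p$-norm.*

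(ii) *The exponent $p$ is finite, rational and different from $1$ and $2$.*

## 4. Conclusions

The representation theorem of Eichfelder and Povh extends to arbitrary quadratic constraints, with no hypothesis on the binary variables or on boundedness, once a single $p$-norm cone is appended to $K$. This is possible exactly for the rational exponents $p\in(1,\infty)\setminus\{2\}$. The three norms examined in [12] are all among the exceptions.

Our size bounds concern the order of the matrices. The coefficients are real numbers, and we make no claim about their encoding length. The negative result concerns reformulations in the sense of Definition 1.1, and does not exclude constructions in which the constraints depend on the objective. We do not know whether linear order is possible for rational $p\in(2,3]$, or whether several cones with an irrational exponent can represent all quadratic constraints.

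## References

[1] N. Arima, S. Kim and M. Kojima, "A quadratically constrained quadratic optimization model for completely positive cone programming", *SIAM J. Optim.* 23 (2013) 2320–2340.

[2] J. Ax, "On Schanuel's conjectures", *Ann. of Math.* 93 (1971) 252–268.

[3] L. Bai, J.E. Mitchell and J.-S. Pang, "On conic QPCCs, conic QCQPs and completely positive programs", *Math. Programming* 159 (2016) 109–136.

[4] M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields", arXiv:2206.06312.

[5] J.M. Borwein and H. Wolkowicz, "Regularizing the abstract convex program", *J. Math. Anal. Appl.* 83 (1981) 495–530.

[6] S. Burer, "On the copositive representation of binary and continuous nonconvex quadratic programs", *Math. Programming* 120 (2009) 479–495.

[7] S. Burer, "Copositive programming", in: *Handbook on Semidefinite, Conic and Polynomial Optimization* (Springer, 2012) 201–218.

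[8] S. Burer and H. Dong, "Representing quadratically constrained quadratic programs as generalized copositive programs", *Oper. Res. Lett.* 40 (2012) 203–206.

[9] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998).

[10] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions", *Israel J. Math.* 85 (1994) 19–56.

[11] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Math. J.* 84 (1996) 497–540.

[12] G. Eichfelder and J. Povh, "On reformulations of nonconvex quadratic programs over convex cones by set-semidefinite constraints", preprint, December 2010.

[13] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension $3\times2$", *Comm. Math. Phys.* 386 (2021) 1319–1335.

[14] J. Jahn, "Bishop-Phelps cones in optimization", *Int. J. Optim. Theory Methods Appl.* 1 (2009) 123–139.

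[15] S. Kim, M. Kojima and K.-C. Toh, "A geometrical analysis of a class of nonconvex conic programs for convex conic reformulations of quadratic and polynomial optimization problems", arXiv:1901.02179.

[16] J. Kirby, "Exponential algebraicity in exponential fields", arXiv:0810.4285.

[17] Yu. Nesterov, "Random walk in a simplex and quadratic optimization over convex polytopes", CORE Discussion Paper 2003/71.

[18] P.A. Parrilo, *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*, PhD thesis, California Institute of Technology, 2000.

[19] J. Peña, J.C. Vera and L.F. Zuluaga, "Completely positive reformulations for polynomial optimization", *Math. Programming* 151 (2015) 405–431.

[20] C. Scheiderer, "Spectrahedral shadows", *SIAM J. Appl. Algebra Geom.* 2 (2018) 26–44.

[21] J.F. Sturm and S. Zhang, "On cones of nonnegative quadratic functions", *Math. Oper. Res.* 28 (2003) 246–267.

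[22] A.J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function", *J. Amer. Math. Soc.* 9 (1996) 1051–1094.
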